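\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\begin{document}
\begin{frontmatter}

\title{Peaks of the optimal control limit under pooled learning in maintenance operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the optimal control limit in condition-based maintenance responds to pooled degradation data when systems share an unknown Poisson rate. Earlier computations show a limit that first falls and then rises in the data. Assuming that a failure costs more than two preventive replacements, we prove that this U-shape is guaranteed at the last decision epoch and at no other. With $n$ periods to go and a large failure threshold, the control limit has about $2\sqrt n$ peaks of size proportional to the threshold. Away from rates at which new components fail at once, we determine (i) the location of these peaks and (ii) their exact number. This number depends on the divisors of $n-1$, but not on the costs, the prior, or the number of pooled systems.
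\end{abstract}
\begin{keyword}
condition-based maintenance \sep data pooling \sep Bayesian learning \sep control limit \sep large deviations
\end{keyword}
\end{frontmatter}

\section{Introduction}
Condition-based maintenance is usually implemented through a control limit: a component is replaced once its measured wear reaches a given level. When the wear rate is still being learned, this level must be revised as data arrives. A service provider then wants to know in which direction to revise it. Such knowledge is also used to restrict a search over policies and to judge whether a computed policy is plausible.

Drent, Drent and van Houtum \cite{ddh} study $N$ systems with a finite lifespan whose components wear according to Poisson processes with one common, unknown rate. They show that each system is optimally maintained by a control limit that depends on the pooled number of wear increments $k$. They also find that this limit is not monotone in $k$. It usually decreases at first, but they prove that it returns to the failure threshold as $k\to\infty$. Their illustration shows one descent followed by one ascent. In this paper we ask whether the control limit always has this U-shape and, if not, how often it changes direction.

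Structural results for maintenance with Bayesian learning mostly concern models in which each component has its own parameters \cite{elwany,drent23}. In such a model with discounting, Verleijsdonk et al.\ \cite{verleijsdonk} prove that the full-information policy is monotone in the degradation parameters. There, a replacement draws new parameters, whereas with a common rate bad news about the current component is also bad news about its successor. Moradi et al.\ \cite{moradi} analyze large failure thresholds, as we do, but under the long-run average cost and with lifetimes that span many periods. Neither model has a horizon effect. For time-based replacement, it is classical that a finite horizon must be divided into a whole number of cycles \cite{barlow,nakagawa}. Our counting bounds rest on this idea. They do not determine the control limit, because keeping and replacing a component often require equally many cycles. To our knowledge, the limit result of \cite{ddh} is the only earlier theorem on how the pooled control limit varies with the data.

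Our contributions are the following.
\begin{enumerate}
\item We prove that the control limit is U-shaped at the last decision epoch, for all parameter values.
\item For large failure thresholds, we determine exactly when it is asymptotically optimal to use a component until one period of expected wear remains. Outside a finite set of rates, this happens if and only if the number of periods that a new component lasts divides $n-1$, where $n$ is the remaining lifespan.
\item We count the peaks of the control limit exactly (Theorem \ref{thm}). There is at least one for every $n\ge2$. The difficult part is the upper bound. It requires us to compare exponentially small costs under an optimal policy that is not known explicitly.
\end{enumerate}

Section \ref{sec:model} describes the model, and Section \ref{sec:mdp} gives the Markov decision process (MDP). Section \ref{sec:struct} develops structural properties, which we use in Section \ref{sec:peaks} to count the peaks. Section \ref{sec:concl} concludes.

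\section{Model description}\label{sec:model}
We use the model of \cite[Section 2]{ddh}. There are $N\ge1$ systems, observed at epochs $0,1,\dots,T$. Given the rate $\Lambda$, their wear increments per period are independent and Poisson with mean $\Lambda$. All increments are observed. The prior of $\Lambda$ is Gamma with shape $\alpha_0$ and rate $\beta_0$. If the increments of all systems up to epoch $t$ sum to $k$, the posterior is Gamma with shape $\alpha_0+k$ and rate $\beta_t=\beta_0+Nt$.

Costs add over systems and actions do not affect the data, so each system can be optimized separately \cite[cf.][Theorem 1]{ddh}. We therefore fix one system. Its component has failed when its wear level is at least $\xi\in\mathbb N$. A failed component must be replaced at cost $c_u$, and a working one may be replaced at cost $c_p\in(0,c_u)$. Both actions reset the level to zero. At epoch $T$ a failed component costs $c_u$ and a working one costs nothing. We write $D=c_u-c_p$. Except in Proposition \ref{prop:last}, we assume
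\[
c_u>2c_p,
\]
which holds in every numerical instance of \cite{ddh}.

Fix an epoch $t$ and let $n=T-t$. We write $\P_{t,k}$, or simply $\P$, for probabilities given the data $k$. Let $Z_i$ be the increment of our system in the $i$-th period after $t$, and let $K_i$ be the total increment of the other systems. We define these for all $i\ge1$, and put $S_m=Z_1+\dots+Z_m$ and $\hat k=k+Z_1+K_1$. The pairs $(Z_i,K_i)$ are exchangeable, and they are stochastically increasing in $k$. The \emph{wear ratio}
\[
a_t(k)=\frac{\alpha_0+k}{\beta_t\,\xi}
\]
is the expected wear per period as a fraction of the failure threshold.

\begin{remark}\label{rem:dep}
The Bellman equations in \cite{ddh} treat simultaneous increments of different systems as independent given $k$. In the model they have covariance $\mathrm{Var}(\Lambda\mid k)>0$, and we use their exact joint law. The two formulations have the same control limit when $N=1$ or $t=T-1$. We make no claim about the independent version in other cases.
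\end{remark}

\section{Markov decision process formulation}\label{sec:mdp}
Let $V_t(x,k)$ be the optimal expected cost from level $x$ before the decision at epoch $t$. Let $W_t(x,k)$, for $x<\xi$, be the optimal expected cost from level $x$ after that decision. Then $W_T=0$ and
\begin{equation}\label{bellman}
W_t(x,k)=\E\big[V_{t+1}(x+Z_1,\hat k)\big],\qquad
V_t(x,k)=\begin{cases}c_u+W_t(0,k),&x\ge\xi,\\ \min\{c_p+W_t(0,k),\,W_t(x,k)\},&x<\xi.\end{cases}
\end{equation}
By backward induction, as in \cite[Proposition 1]{ddh}, both functions are non-decreasing in $x$ and $k$. The control limit $\delta^{(k,t)}$ is the smallest $x<\xi$ with $W_t(x,k)\ge c_p+W_t(0,k)$, or $\xi$ if there is none. By \emph{the} optimal policy we mean the one that replaces if and only if $x\ge\delta^{(k,t)}$.

For $t<T$, define the failure risk and the marginal cost of a period by
\[
h_t(x,k)=\P(x+Z_1\ge\xi),\qquad g_t(k)=W_t(0,k)-\E\big[W_{t+1}(0,\hat k)\big].
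\]
The difference $V_{t+1}(x+Z_1,\hat k)-W_{t+1}(0,\hat k)$ equals $c_u$ after a failure and lies in $[0,c_p]$ otherwise. Hence
\begin{equation}\label{sandwich}
c_uh_t(x,k)-g_t(k)\;\le\; W_t(x,k)-W_t(0,k)\;\le\; c_p+Dh_t(x,k)-g_t(k).
\end{equation}
Taking $x=0$ gives $c_uh_t(0,k)\le g_t(k)\le c_p+Dh_t(0,k)$. It follows that the optimal policy
\begin{equation}\label{rules}
\text{keeps if } Dh_t(x,k)<g_t(k),\qquad\text{and replaces if } c_uh_t(x,k)\ge2c_p+Dh_t(0,k).
\end{equation}

Throughout, $C$ denotes constants that do not depend on $\xi$, $x$ or $k$. Our first lemma counts the components that are needed when each lasts $m$ periods.

\begin{lemma}\label{lem:count}
For all $t<T$, $m\ge1$, $x<\xi$ and $k$:
\begin{enumerate}[label=(\roman*)]
\item $W_t(0,k)\le(\lceil n/m\rceil-1)c_p+C\,\P(S_m\ge\xi)$;
\item $W_t(0,k)\ge(\lceil n/m\rceil-1)c_p-C\,\P(S_{m+1}<\xi)$;
\item $W_t(x,k)\ge\lceil (n-1)/m\rceil c_p+(c_u-2c_p)h_t(x,k)-C\,\P(S_{m+1}<\xi)-C\,\P(x+S_2<\xi)$.
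\end{enumerate}
\end{lemma}
\begin{proof}See \ref{app:count}.\end{proof}

\section{Structural properties}\label{sec:struct}
We start with the one epoch at which the U-shape always holds.

\begin{proposition}\label{prop:last}
For all parameter values and all $k<k'<k''$, we have $\delta^{(k',T-1)}\le\max\{\delta^{(k,T-1)},\delta^{(k'',T-1)}\}$.
\end{proposition}
\begin{proof}See \ref{app:last}.\end{proof}

For the other epochs we let $\xi\to\infty$, possibly along a subsequence, while $N,T,t,\alpha_0,\beta_0,c_p,c_u$ stay fixed. The state $(x,k)$ may depend on $\xi$. We say that $k$ \emph{has ratio} $a$ if $a_t(k)\to a$. We write $A\lesssim B$ if $A\le e^{o(\xi)}B$ for large $\xi$, and $A\doteq B$ if $A\lesssim B\lesssim A$.

\subsection{Exponentially small costs}
By Lemma \ref{lem:count}, $W_t(0,k)$ is typically very close to a multiple of $c_p$. The remainder decides whether to replace when both actions require equally many components. The next three lemmas control this remainder. Let $\varphi_t(x,k)$ be the expected number of failures after epoch $t$ under the optimal policy, starting from post-decision level $x$. Let $\|v\|$ be the distance from $v$ to the nearest multiple of $c_p$.

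\begin{lemma}\label{lem:fail}
If $t<T$ and $\alpha_0+k\ge1$, then $\varphi_t(0,k)\le C\xi\,g_t(k)$.
\end{lemma}
\begin{proof}See \ref{app:fail}.\end{proof}

\begin{lemma}\label{lem:int}
If $k$ has ratio $a\in(0,\infty)$, then $\|W_t(x,k)\|\lesssim\varphi_t(x,k)$.
\end{lemma}
\begin{proof}See \ref{app:int}.\end{proof}

Together, these lemmas give
\begin{equation}\label{key}
\|W_t(0,k)\|\lesssim g_t(k).
\end{equation}
Thus the remainders for $n$ and $n-1$ periods cannot cancel each other at the exponential scale. The third lemma says that a positive remainder that dominates a one-period risk continues to do so when the data gets worse. It is an analogue, for optimal values, of the Moore--Shannon theorem \cite{moore} that the reliability curve of a network crosses that of a single component only from below.

\begin{lemma}\label{lem:comp}
Fix $c\in\mathbb R$ and $y\ge0$, and let $k\le k'$ have ratios $0<a\le b<\infty$. If $W_t(x,k)-c\gtrsim\P_{t,k}(Z_1\ge y\xi)$, then $W_t(x,k')-c\gtrsim\P_{t,k'}(Z_1\ge y\xi)$.
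\end{lemma}
\begin{proof}See \ref{app:comp}.\end{proof}

\subsection{Critical ratios and gaps}
Let $n\ge2$. For $a\in(0,1)$, put $m_-(a)=\lceil1/a\rceil-1$ and $m_+(a)=\lfloor1/a\rfloor$. These are the least and the greatest number of periods that a new component typically survives. They coincide unless $1/a$ is an integer. Replacing now takes up to $\lceil n/m_-\rceil$ new components, and replacing one period later takes as few as $\lceil(n-1)/m_+\rceil$. We call $a$ \emph{critical} if waiting can save a component:
\[
\lceil(n-1)/m_+(a)\rceil<\lceil n/m_-(a)\rceil .
\]
Equivalently, $jm_-(a)\le n-1\le jm_+(a)$ for some integer $j$. So a ratio in $(\frac1{m+1},\frac1m)$ is critical if and only if $m\mid n-1$. The ratio $1/m$, for $m\ge2$, is critical if and only if $m\mid n-1$ or $m=\lceil n/j\rceil$ for some $j$. Define
\begin{equation}\label{Mn}
\mathcal M_n=\big\{\lceil n/j\rceil:1\le j\le n\big\}\setminus\{m:m\mid n-1\}.
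\end{equation}
The critical set is then the union, within $(0,1)$, of the intervals $[\frac1{m+1},\frac1m]$ with $m\mid n-1$ and the points $1/m$ with $m\in\mathcal M_n$. These points are exactly the left endpoints of its connected components. The last component contains $[\frac12,1)$.

We call the open intervals that make up the rest of $(0,1)$ \emph{gaps}. On a gap,
\begin{equation}\label{q}
q:=\lceil(n-1)/m_+(a)\rceil=\lceil n/m_-(a)\rceil .
\end{equation}
The first expression is left-continuous in $a$ and the second is right-continuous, so $q$ is constant on each gap.

\begin{proposition}\label{prop:crit}
Let $n\ge2$ and let $k$ have ratio $a\in[0,1)$.
\begin{enumerate}[label=(\roman*)]
\item $\limsup\delta^{(k,t)}/\xi\le1-a$.
\item If $a$ is critical or $a=0$, then $\delta^{(k,t)}/\xi\to1-a$.
\item If $a$ lies in a gap, then $\limsup\delta^{(k,t)}/\xi<1-a$.
\item If $m\in\mathcal M_n$ and $a<1/m$ is sufficiently close to $1/m$, then $\limsup\delta^{(k,t)}/\xi<1-1/m$.
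\end{enumerate}
\end{proposition}
\begin{proof}See \ref{app:crit}.\end{proof}

Proposition \ref{prop:crit} explains why worse data can justify later replacement. Just below the ratio $1/m$, with $m\in\mathcal M_n$, the planned components cover the remaining lifespan with room to spare. An extra period of use is then nearly worthless, and the provider accepts almost no risk to obtain it. At the ratio $1/m$ the plan becomes tight. An extra period may now save a whole component, so the provider accepts more risk. This effect outweighs the faster wear.

The next result shows that the gaps hide no further peaks.

\begin{proposition}\label{prop:gap}
Let $k\le k'\le k''$ have ratios in the same gap, and suppose that their control limits, divided by $\xi$, converge to $\Delta,\Delta',\Delta''$. Then $\Delta'\le\max\{\Delta,\Delta''\}$.
\end{proposition}
\begin{proof}See \ref{app:gap}.\end{proof}

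The proof separates two reasons to keep a component. Slow wear may later save a replacement, and fast wear may later force an extra cost. Each reason yields its own threshold, the first decreasing in $k$ and the second increasing. By \eqref{key}, the control limit is asymptotically the larger of the two.

\section{The number of peaks}\label{sec:peaks}
Fix $\rho\in(\frac12,1)$. For $\varepsilon>0$, let $\Pi_\xi(\varepsilon)$ be the largest $j\ge0$ for which there are $k_0<k_1<\dots<k_{2j}$, all with wear ratio at most $\rho$, such that
\[
\delta^{(k_{2i-1},t)}\ge\max\big\{\delta^{(k_{2i-2},t)},\delta^{(k_{2i},t)}\big\}+\varepsilon\xi,\qquad i=1,\dots,j.
\]
Thus $\Pi_\xi(\varepsilon)$ counts the interior peaks that rise at least $\varepsilon\xi$ above the valleys on both sides. A U-shaped control limit has none.

\begin{theorem}\label{thm}
Fix $N\ge1$, $\alpha_0,\beta_0>0$, $c_u>2c_p>0$ and $t<T$, and let $n=T-t$. There is an $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$ and all sufficiently large $\xi$,
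\[
\Pi_\xi(\varepsilon)=|\mathcal M_n|=\big\lfloor\sqrt{4n-3}\big\rfloor-\#\{m\ge1:\ m\mid n-1,\ m(m-1)\le n-1\}.
\]
The peaks are attained at the ratios $1/m$, $m\in\mathcal M_n$, where $\delta^{(k,t)}/\xi\to1-1/m$.
\end{theorem}
\begin{proof}
For $n=1$ all three quantities are zero, by Proposition \ref{prop:last}. Let $n\ge2$ and $p=|\mathcal M_n|$. Let $a_1<\dots<a_p\le\frac12$ be the points $1/m$, $m\in\mathcal M_n$, and put $a_0=0$ and $a_{p+1}=\rho$.

\emph{Lower bound.} Choose $b_i\in(a_{i-1},a_i)$ as in Proposition \ref{prop:crit}(iv), and put $b_{p+1}=\rho$. Take values of $k$ with ratios $b_1<a_1<b_2<\dots<a_p<b_{p+1}$. At $a_i$ the scaled control limit tends to $1-a_i$. Its limit superior is strictly smaller at $b_i$ by part (iv), and at $b_{i+1}$ by part (i). Hence $\Pi_\xi(\varepsilon)\ge p$ for small $\varepsilon$ and large $\xi$.

\emph{Upper bound.} We first extend Proposition \ref{prop:gap} to any $k\le k'\le k''$ whose ratios $a\le a'\le a''$ lie in one interval $[a_i,a_{i+1}]$. This interval consists of an initial piece, at most one gap, and the point $a_{i+1}$. Proposition \ref{prop:crit}(ii) applies everywhere in it except in the gap. There are three cases.
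\begin{itemize}
\item If $a$ is not in the gap, then $\Delta=1-a\ge1-a'\ge\Delta'$.
\item If $a'=a_{i+1}$, then $\Delta'=\Delta''$.
\item Otherwise $a$ and $a'$ are in the gap, and only $a''=a_{i+1}$ is new. Proposition \ref{prop:gap} with a third ratio $b\in(a',a_{i+1})$ gives $\Delta'\le\max\{\Delta,1-b\}$. Now let $b\uparrow a_{i+1}$.
\end{itemize}

Suppose that $\Pi_\xi(\varepsilon)>p$ along a subsequence. Take $k_0<\dots<k_{2p+2}$ as in the definition, and pass to a subsequence on which their wear ratios and scaled control limits converge. By the extension, for each $i=1,\dots,p+1$ one of $a_1,\dots,a_p$ lies strictly between the ratios of $k_{2i-2}$ and $k_{2i}$. These $p+1$ open intervals are disjoint, which is a contradiction.

\emph{The formula.} Put $M=n-1$. Then $\lceil n/j\rceil=\lfloor M/j\rfloor+1$, and this equals $m\ge2$ if and only if $M/m<j\le M/(m-1)$. Let $r$ be the largest integer with $r(r-1)\le M$. The value $1$ occurs at $j=n$, and every $m\in\{2,\dots,r\}$ occurs because its interval has length at least one. The values above $r$ come from $j\le\lfloor M/r\rfloor\le r$. They are distinct because $M/(j-1)-M/j\ge1$ for $2\le j\le r$. So there are $r+\lfloor M/r\rfloor$ values. This is $2r-1$ if $M<r^2$ and $2r$ otherwise, which equals $\lfloor\sqrt{4M+1}\rfloor$. Finally, a divisor $m\ge2$ of $M$ occurs if and only if $M/m+1\le M/(m-1)$, that is, $m(m-1)\le M$.
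\end{proof}

Table \ref{tab} evaluates the theorem for several horizons.

\begin{table}[htb]
\centering\small
\caption{Peaks of the control limit for large $\xi$. They lie at the wear ratios $1/m$, $m\in\mathcal M_n$.}\label{tab}
\begin{tabular}{rlc@{\qquad}rlc}
\toprule
$n$&$\mathcal M_n$&Peaks&$n$&$\mathcal M_n$&Peaks\\
\midrule
1&none&0&7&4, 7&2\\
2&2&1&8&2, 3, 4, 8&4\\
3&3&1&12&2, 3, 4, 6, 12&5\\
4&2, 4&2&13&5, 7, 13&3\\
5&3, 5&2&60&2, 3, \dots, 10, 12, 15, 20, 30, 60&14\\
6&2, 3, 6&3&61&7, 8, 9, 11, 13, 16, 21, 31, 61&9\\
\bottomrule
\end{tabular}
\end{table}

We make three observations.
\begin{enumerate}
\item Since $n\in\mathcal M_n$ for $n\ge2$, the U-shape fails for large $\xi$ at every epoch but the last. Taking $N=1$ shows that it also fails for the Bellman equations exactly as written in \cite{ddh}.
\item The number of divisors of $n-1$ is $n^{o(1)}$, so there are $(2+o(1))\sqrt n$ peaks. The count is not monotone in $n$.
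\item The increase found in \cite{ddh} occurs because even new components fail within one period. Our peaks lie at wear ratios of at most $\frac12$, where that risk is exponentially small.
\end{enumerate}

\begin{remark}\label{rem:scope}
For ratios $a>1$, \eqref{sandwich} gives $W_t(x,k)-W_t(0,k)\le c_u(1-h_t(0,k))\to0$, so $\delta^{(k,t)}=\xi$ for large $\xi$. As $\rho$ is arbitrary, only the transition at $a=1$ is left out of our count. Also, the theorem concerns the shape of the optimal policy and not the cost of deviating from it. By \eqref{sandwich}, wrongly keeping a component for one period costs at most $Dh_t(x,k)$. This is exponentially small when $x/\xi$ stays a fixed distance below $1-a$.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have determined how often the optimal control limit turns, at the scale of a large failure threshold, as a function of the pooled data. It has about $2\sqrt n$ peaks, whose positions and exact number depend only on the remaining lifespan $n$. An oscillating control limit in a computed policy therefore need not be a numerical error, and an exact algorithm cannot assume a single valley.

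Our proof does not give an explicit threshold $\xi$ beyond which the count is attained, so it says nothing about the small thresholds used in \cite{ddh}. It would be interesting to find the number of peaks when $n$ and $\xi$ grow together. The case $c_u\le2c_p$, in which running a component to failure can be deliberate, is also open.

\appendix
\section{Proofs}

\subsection{Standard estimates}\label{app:ld}
To prove an asymptotic statement, it suffices to prove it on a further subsequence of any given subsequence. We therefore assume freely that bounded quantities converge. By the same argument, a statement that holds for all ratios in a compact set holds uniformly over it. The \emph{exponent} of $A\ge0$ is the limit of $-\xi^{-1}\log A$.

Let $d(z,\lambda)=z\log(z/\lambda)-z+\lambda$ and $d_+(z,\lambda)=d(z,\lambda)\mathbf 1\{z>\lambda\}$. Let $k$ have ratio $a>0$. Suppose that, given $\Lambda$, the variables $U_1,\dots,U_r$ are independent and Poisson with means $\omega_i\Lambda$, where $\omega_i>0$. Examples are $Z_i$, $K_i$ and $S_m$; for $N=1$ we have $K_i=0$ and omit it. If $u_i/\xi\to\omega_iz_i$, then Stirling's formula and Laplace's method show that $\P(U_i=u_i\text{ for all }i)$ has exponent
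\begin{equation}\label{ld}
\min_{\lambda>0}\Big\{\beta_td(a,\lambda)+\sum_i\omega_id(z_i,\lambda)\Big\}.
\end{equation}
For $\P(U_i\ge u_i\text{ for all }i)$, replace $d(z_i,\lambda)$ by $d_+(z_i,\lambda)$.

The exponent \eqref{ld} is continuous in $(a,z)$, and it is convex in $z$ because $d$ is jointly convex. It vanishes only if all $z_i=a$, and it grows at least linearly for large $z$. So an expectation of a bounded function of $(Z_1,K_1)$ can be restricted to a box of $O(\xi^2)$ points, with an error whose exponent is as large as we wish. If the function is non-negative and the expectation has a finite exponent, then its largest term in such a box has the same exponent. We call the location of that term a \emph{dominant point}.

In particular, $\P_{t,k}(Z_1\ge y\xi)$ has exponent
\[
I_a(y)=\min_{\lambda>0}\{\beta_td(a,\lambda)+d_+(y,\lambda)\}.
\]
It is zero for $y\le a$, and it increases continuously and strictly to infinity for $y\ge a$.

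\subsection{Proof of Lemma \ref{lem:count}}\label{app:count}
\begin{proof}
For (i), replace every $m$ periods and after each failure. This costs $(\lceil n/m\rceil-1)c_p$ unless the wear in one of at most $n$ blocks reaches $\xi$. It never costs more than $nc_u$.

For (ii) and (iii), let $r$ count the replacements at epochs $t+1,\dots,T-1$ and let $f$ count the failures. The cost is at least $c_pr+Df=c_p(r+f)+(c_u-2c_p)f$, and $\E f\ge h_t(x,k)$. Except with probability at most $n\P(S_{m+1}<\xi)$, no component survives more than $m$ periods. Every period is either survived or ends in a failure, so in that case
\[
n\le(r+1)m+f\le(r+f+1)m.
\]
This gives (ii). If also $x+S_2\ge\xi$, the first component survives at most one period, so $n\le1+(r+f)m$. This gives (iii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:last}}\label{app:last}
\begin{proof}
For $1\le x<\xi$, we have $\delta^{(k,T-1)}\le x$ if and only if $f(k):=\P(\xi-x\le Z_1<\xi)\ge c_p/c_u$. It suffices to show that $f$ is unimodal, since then these $k$ form an interval.

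Put $\alpha=\alpha_0+k$ and $\beta=\beta_{T-1}$. Raising $k$ by one adds an independent geometric variable to the Negative Binomial variable $Z_1$. For $u\ge1$, this raises $\P(Z_1\ge u)$ by
\[
e_u(\alpha)=\sum_{i<u}\P(Z_1=i)(\beta+1)^{i-u}=\frac{\Gamma(\alpha+u)}{\Gamma(\alpha+1)\Gamma(u)}\Big(\frac{\beta}{\beta+1}\Big)^{\alpha}(\beta+1)^{-u}.
\]
Now $f(k+1)-f(k)=e_{\xi-x}(\alpha)-e_\xi(\alpha)$, and $e_\xi(\alpha)/e_{\xi-x}(\alpha)$ increases in $\alpha$. So the increments of $f$ change sign at most once, from positive to negative.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fail}}\label{app:fail}
\begin{proof}
Run the optimal policy from level $0$ at epoch $t$. Let $Y_s$ be the post-decision level and $k_s$ the pooled data at epoch $s$.

\emph{Step 1: later marginal costs.} Define $G_t(x,k)=W_t(x,k)-\E[W_{t+1}(x,\hat k)]$, so that $G_t(0,k)=g_t(k)$. Let $t\le T-2$. The sum $k_{t+2}$ is symmetric in the first two periods, so exchangeability gives
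\[
\E\big[W_{t+1}(x,k_{t+1})\big]=\E\big[V_{t+2}(x+Z_2,k_{t+2})\big]=\E\big[V_{t+2}(x+Z_1,k_{t+2})\big].
\]
Let the optimal action at epoch $t+1$ in state $(x+Z_1,k_{t+1})$ have cost $\kappa$ and lead to level $Y$. Then $W_t(x,k)=\E[\kappa+W_{t+1}(Y,k_{t+1})]$. The same action is feasible in the minimum that defines $V_{t+2}(x+Z_1,k_{t+2})$, so this value is at most $\kappa+W_{t+2}(Y,k_{t+2})$. Subtracting gives
\[
G_t(x,k)\ge\E[G_{t+1}(Y,k_{t+1})].
\]
Since $G_{T-1}=W_{T-1}\ge0$, all $G_s$ are non-negative. Iterating, we obtain
\begin{equation}\label{renew}
g_t(k)\ge\E\big[\mathbf 1\{Y_s=0\}\,g_s(k_s)\big],\qquad t\le s<T.
\end{equation}

\emph{Step 2: failures without overshoot.} Call a failure \emph{exact} if the level equals $\xi$. Let $A$ be the event that $Z_1\ge1$ and the first component ends in an exact failure. Consider a second system that receives a free new component at epoch $t+1$. From then on it has the same increments as the first and is replaced at the same epochs. Its level is lower by $Z_1$ until the first replacement and equal afterwards. So it never pays more than the first system, and on $A$ it pays at least $D$ less. Its expected cost is at least $\E[W_{t+1}(0,\hat k)]$. Hence $g_t(k)\ge D\,\P(A)$.

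Assign each exact failure to the last earlier epoch $s$ with $Y_s=0$. The event $A$, started at $s$, then occurs. By \eqref{renew}, the expected number of exact failures is at most $ng_t(k)/D$.

\emph{Step 3: all failures.} Let $\theta=\frac12-c_p/c_u>0$. We claim that every post-decision level $x$ of the optimal policy satisfies
\begin{equation}\label{hazard}
\theta\,h_s(x,k_s)\le\xi\,\P_{s,k_s}(x+Z_1=\xi)+h_s(0,k_s).
\end{equation}
This is clear if $x=0$ or $h_s(0,k_s)\ge\theta$. Otherwise the component was kept, so \eqref{rules} gives $h_s(x,k_s)<2c_p/c_u+\theta=1-\theta$. As $\alpha_0+k_s\ge1$, the law of $Z_1$ is log-concave, and its hazard rate $H(u)=\P(Z_1=u)/\P(Z_1\ge u)$ is non-decreasing. Therefore
\[
\theta\le\P(Z_1<\xi-x)\le\sum_{u<\xi-x}H(u)\le\xi H(\xi-x),
\]
which proves \eqref{hazard}.

Take expectations in \eqref{hazard} and sum over $s$. By exchangeability, $\E[h_s(0,k_s)]=h_t(0,k)\le g_t(k)/c_u$. With Step 2, this gives $\theta\varphi_t(0,k)\le n(\xi/D+1/c_u)g_t(k)$.
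\end{proof}

\subsection{Proof of Lemma \ref{lem:int}}\label{app:int}
\begin{proof}
We first note that a unit change in $x$ or $k$ changes $W_s(x,k)$ by $o(1)$, uniformly over wear ratios in a compact subset of $(0,\infty)$. Indeed, the cost of a fixed history-dependent policy is a bounded function of the future increments. Raising $k$ by one changes the law of $\Lambda$, and hence that of the increments, by $o(1)$ in total variation. Raising $x$ by one has the same effect on the levels as replacing $Z_1$ by $Z_1+1$. This also changes the law of the increments by $o(1)$, since $\Lambda\to\infty$ in probability.

We now use backward induction. The case $t=T$ is trivial. For $t<T$, put
\[
\pi(z,w)=\P(Z_1=z,K_1=w),\qquad v(z,w)=V_{t+1}(x+z,k+z+w).
\]
Let $\psi(z,w)$ be the expected number of failures after $t$ given $(Z_1,K_1)=(z,w)$. Then $W_t(x,k)=\sum\pi v$ and $\varphi:=\varphi_t(x,k)=\sum\pi\psi$. Since $\varphi\ge h_t(0,k)$ has a finite exponent, we can fix a box of $O(\xi^2)$ points outside of which the mass is at most $\varphi$. Uniformly on the box, $\|v\|\lesssim\psi$. This follows from the induction hypothesis if $x+z<\xi$, and from $\psi\ge1$ otherwise.

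Let $(z^*,w^*)$ be the rounded mean of $(Z_1,K_1)$. If $x+z^*\ge\xi$, then $\varphi\gtrsim1$ and we are done. Otherwise, let $jc_p$ be a multiple of $c_p$ nearest to $v(z^*,w^*)$. We claim that
\[
\pi(z,w)\,|v(z,w)-jc_p|\lesssim\varphi
\]
uniformly on the box. Summing this bound proves the lemma.

The claim is immediate if $x+z\ge\xi$, and also if $|v(z,w)-jc_p|\le c_p/2$. In the remaining case, join $(z^*,w^*)$ to $(z,w)$ by a lattice path that is monotone in each coordinate and stays within bounded distance of the line segment. No point of this path is a failure, so $v$ changes by $o(1)$ per step. Along the path $|v-jc_p|$ crosses $c_p/2$, so some point $(\tilde z,\tilde w)$ on it has $\|v\|\ge c_p/4$. At that point $\psi\gtrsim1$. The exponent \eqref{ld} is convex and vanishes at the mean, so $\pi(z,w)\lesssim\pi(\tilde z,\tilde w)$. Hence $\pi(z,w)\lesssim\pi(\tilde z,\tilde w)\psi(\tilde z,\tilde w)\le\varphi$.
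\end{proof}

\subsection{Proof of Lemma \ref{lem:comp}}\label{app:comp}
\begin{proof}
\emph{Step 1: a comparison of exponents.} Write $\beta=\beta_t$. For fixed $z_1,\dots,z_r\ge0$, let
\[
J(a)=\min_{\lambda>0}\Big\{\beta d(a,\lambda)+\sum_id_+(z_i,\lambda)\Big\}.
\]
We show that
\begin{equation}\label{orthant}
J(a)\le I_a(y)\quad\text{implies}\quad J(b)\le I_b(y)\ \text{ for all }b\ge a.
\end{equation}
The minimizer $\lambda$ is the unique solution of $\beta(\lambda-a)=\sum_i(z_i-\lambda)^+$. It is continuous in $a$, and the envelope theorem gives $J'(a)=\beta\log(a/\lambda)$. In the same way, $\partial_aI_a(y)=\beta\log(a/\lambda_y)$, where $\lambda_y=\max\{a,(\beta a+y)/(\beta+1)\}$.

Put $s=\sum_i(z_i-\lambda)^+$, so that $\lambda=\lambda_{\lambda+s}$. The function $u\mapsto d(\lambda+u,\lambda)$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. Hence
\[
J(a)\le\beta d(a,\lambda)+d(\lambda+s,\lambda)=I_a(\lambda+s).
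\]
If $J(a)>I_a(y)$, it follows that $\lambda+s>y$. Then $\lambda\ge\lambda_y$ and $J'(a)\le\partial_aI_a(y)$. So the function $a\mapsto J(a)-I_a(y)$ has a non-positive derivative wherever it is positive. This proves \eqref{orthant}.

\emph{Step 2: set-up of the induction.} We use backward induction, for all $c$ and $y$ at once. At $t=T$ the hypothesis forces $-c>0$, and the conclusion follows. If the lemma holds for $W_{t+1}$, then it also holds for $V_{t+1}$: apply it to each term in \eqref{bellman}, with the constant $c$, $c-c_p$ or $c-c_u$.

The case $a=b$ follows from monotonicity in $k$, so let $a<b$. Put
\[
F(z,w)=V_{t+1}(x+z,k+z+w)-c,\qquad F'(z,w)=V_{t+1}(x+z,k'+z+w)-c.
\]
Let $\E$ and $\E'$ denote expectations over $(Z_1,K_1)$ under $k$ and $k'$. By hypothesis, $\E F>0$, and $\E F^+$ has exponent $I_a(y^*)$ for some $y^*\in[a,\max\{a,y\}]$. Since $I_b(y^*)\le I_b(y)$, it suffices to show that $\E'F'\gtrsim e^{-\xi I_b(y^*)}$.

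\emph{Step 3: the positive part.} Let $(z,w)$ be a dominant point of $\E F^+$. The value $F(z,w)>0$ has a finite, non-negative exponent. So there is a constant $y_1$ with
\[
F(z,w)\doteq\P_{t,k}(Z_2\ge y_1\xi\mid Z_1=z,K_1=w).
\]
Consequently the event $O=\{Z_1\ge z,\,K_1\ge w,\,Z_2\ge y_1\xi\}$ satisfies $\P_{t,k}(O)\gtrsim e^{-\xi I_a(y^*)}$. Its exponents under $k$ and $k'$ have the form $J(a)$ and $J(b)$, where $K_1$ contributes $N-1$ equal terms. By \eqref{orthant}, $\P_{t,k'}(O)\gtrsim e^{-\xi I_b(y^*)}$.

Let $(z',w')$ be a dominant point of $\P_{t,k'}(O)$, so that $z'\ge z$ and $w'\ge w$. Monotonicity in the level and the induction hypothesis give
\[
F'(z',w')\ge V_{t+1}(x+z,k'+z'+w')-c\gtrsim\P_{t,k'}(Z_2\ge y_1\xi\mid Z_1=z',K_1=w').
\]
Therefore $\E'(F')^+\gtrsim\P_{t,k'}(O)\gtrsim e^{-\xi I_b(y^*)}$.

\emph{Step 4: the negative part.} It remains to show that $\E'(F')^-$ has an exponent strictly larger than $I_b(y^*)$.

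If $y^*>a$, stochastic monotonicity and $\E F>0$ give $\E'(F')^-\le\E F^-\le\E F^+$. The last quantity has exponent $I_a(y^*)>I_b(y^*)$.

If $y^*=a$, then $I_b(y^*)=0$. The probability of $(z,w)$ under $k$ has exponent zero, so $(z,w)/\xi\to(a,(N-1)a)$. As $b>a$, under $k'$ we have $Z_1\ge z$ and $K_1\ge w$ except with exponentially small probability. On that event $F'\ge F(z,w)>0$. So $\E'(F')^-$ is exponentially small.
\end{proof}

\subsection{Proof of Proposition \ref{prop:crit}}\label{app:crit}
\begin{proof}
Write $x_s=\lfloor s\xi\rfloor$ and $h(x)=h_t(x,k)$.

(i) If $1-a<s<1$, then $h(x_s)\to1$ and $h(0)\to0$. By \eqref{rules} and $c_u>2c_p$, we eventually replace at $x_s$.

(ii) If $a=0$ and $s<1$, then $W_t(x_s,k)\le nc_u\P(x_s+S_n\ge\xi)\to0$ by Markov's inequality, so we keep at $x_s$. Now let $a$ be critical. For $s<1-a$ the risk $h(x_s)$ is exponentially small. By \eqref{rules} and (i), it suffices to show that $g_t(k)\gtrsim1$.

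Suppose instead that $g_t(k)\le e^{-3\gamma\xi}$ along a subsequence, for some $\gamma>0$. By Lemma \ref{lem:fail}, eventually $\varphi_t(0,k)\le e^{-2\gamma\xi}$. Put $m=m_-(a)$ and $Q=\lceil n/m\rceil$, so that $ma<1\le(m+1)a$.

Call a history \emph{typical} if all $Z_i/\xi$ and $K_i/\xi$ so far are within $\eta$ of $a$ and $(N-1)a$, respectively. After a typical history the wear ratio is within $2\eta+o(1)$ of $a$. Moreover, a component that has served $m$ periods has level at least $(1-a-m\eta)\xi$. If $\eta$ is small and this component is kept, it fails in the next period with probability at least $e^{-\gamma\xi}$. So the optimal policy keeps such a component after a typical history with probability at most $e^{\gamma\xi}\varphi_t(0,k)\le e^{-\gamma\xi}$. Thus, except with exponentially small probability, no component serves more than $m$ periods. For some $\gamma_1>0$ we get
\begin{equation}\label{lowW}
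W_t(0,k)\ge(Q-1)c_p-e^{-\gamma_1\xi}.
\end{equation}

Next, $a_{t+1}(\hat k)$ stays below a fixed number in $(a,1/m)$ except with exponentially small probability. Lemma \ref{lem:count}(i) at epoch $t+1$ therefore gives, for some $\gamma_2>0$,
\[
\E\big[(W_{t+1}(0,\hat k)-(Q-1)c_p)^+\big]\le e^{-\gamma_2\xi}.
\]
For $\eta'>0$, let $A$ be the event that $a_{t+1}(\hat k)\le a-\eta'$. On $A$ we apply Lemma \ref{lem:count}(i) with $m_+(a)$ instead of $m$. Since $a$ is critical, this gives $W_{t+1}(0,\hat k)\le(Q-2)c_p+o(1)$. Combining these bounds with \eqref{lowW},
\[
g_t(k)\ge\tfrac12c_p\P(A)-e^{-\gamma_1\xi}-e^{-\gamma_2\xi}.
\]
By \eqref{ld}, the exponent of $\P(A)$ tends to zero with $\eta'$. Making it smaller than $\gamma$, $\gamma_1$ and $\gamma_2$ yields a contradiction.

(iii) By \eqref{q}, Lemma \ref{lem:count}(i) with $m_-=m_-(a)$ and Lemma \ref{lem:count}(iii) with $m_+=m_+(a)$ give
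\begin{equation}\label{valley}
W_t(x,k)-W_t(0,k)-c_p\ge(c_u-2c_p)h(x)-C\big[\P(S_{m_-}\ge\xi)+\P(S_{m_++1}<\xi)+\P(x+S_2<\xi)\big].
\end{equation}
Take $x=x_s$. At $s=1-a$, the exponent of $h(x)$ is zero and the three probabilities in brackets have positive exponents. By continuity, $h(x)$ still has the strictly smallest exponent for some $s<1-a$. So we eventually replace at that level.

(iv) Since $m\nmid n-1$, the ratios $a\in(\frac1{m+1},\frac1m)$ lie in a gap, and \eqref{valley} holds with $m_-=m_+=m$. Take $s=1-1/m$. The exponent of $h(x_s)$ is $I_a(1/m)$, which tends to zero as $a\uparrow1/m$. The exponents of the last two probabilities in \eqref{valley} tend to positive limits. The first has exponent
\[
\min_{\lambda>0}\{\beta_td(a,\lambda)+m\,d_+(1/m,\lambda)\}>I_a(1/m),
\]
because $m\ge2$ and the minimizer is less than $1/m$. So for $a$ close to $1/m$, the risk $h(x_s)$ has the strictly smallest exponent. By continuity this remains true for some $s<1-1/m$.
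\end{proof}

\subsection{Proof of Proposition \ref{prop:gap}}\label{app:gap}
\begin{proof}
Let $k$ have ratio $a$ in the gap, let $q$ be as in \eqref{q}, and keep the notation $x_s$ and $h$. Define
\[
F=W_t(0,k)-(q-1)c_p,\qquad B(x)=W_t(x,k)-qc_p-Dh(x).
\]
The optimal policy keeps at level $x$ if and only if
\begin{equation}\label{keep}
Dh(x)<F-B(x).
\end{equation}
The function $B$ is non-decreasing, because $V_{t+1}(x,\hat k)-D\mathbf 1\{x\ge\xi\}$ is non-decreasing in $x$. By Lemma \ref{lem:count}(i) with $m_-(a)$ and (ii) with $m_+(a)$, $|F|$ is exponentially small. In particular, $|F|=\|W_t(0,k)\|$ for large $\xi$. So \eqref{sandwich} and \eqref{key} give $F-B(x)\ge g_t(k)\gtrsim|F|$. Since also $-B(x)\le F-B(x)+|F|$, we have
\begin{equation}\label{nocancel}
F-B(x)\gtrsim\max\{|F|,\,-B(x)\}.
\end{equation}

\emph{Step 1: two thresholds.} Let $L$ be the smallest $x$ with $W_t(x,k)\ge qc_p$. By Lemma \ref{lem:count}(iii), $L$ exists for large $\xi$, and along a subsequence $L/\xi\to\ell\in[0,1-a]$. Along a further subsequence, $F^+$ has an exponent in $(0,\infty]$. Write this exponent as $I_a(1-u)$, where $u\in[-\infty,1-a)$. We show that
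\begin{equation}\label{max}
\Delta=\max\{\ell,u\}.
\end{equation}
Recall that $h(x_s)$ has exponent $I_a(1-s)$, which is strictly decreasing in $s\le1-a$.

If $0\le s<u$, then $h(x_s)$ is exponentially smaller than $F$. By \eqref{keep} and \eqref{nocancel}, we keep at $x_s$. If $0\le s<s'<\ell$, then $W_t(x_{s'},k)<qc_p$, so
\[
-B(x_s)\ge-B(x_{s'})>Dh(x_{s'}).
\]
The right-hand side is exponentially larger than $h(x_s)$, so again we keep at $x_s$. Hence $\Delta\ge\max\{\ell,u\}$.

Suppose that $\max\{\ell,u\}<s<s'<\Delta$. Then $s'<1-a$ by Proposition \ref{prop:crit}(i). As $s>\ell$, we have $B(x_{s'})\ge B(x_s)\ge-Dh(x_s)$. We keep at $x_{s'}$, so \eqref{keep} gives
\[
Dh(x_{s'})<F^++Dh(x_s).
\]
Both terms on the right are exponentially smaller than the left-hand side. This contradiction proves \eqref{max}.

\emph{Step 2: monotonicity.} Let $k'\ge k$ have ratio $b$ in the same gap, and define $F',\ell',u'$ for it along a common subsequence. The number $q$ is the same, and $W_t$ is non-decreasing in $k$. Hence $\ell'\le\ell$.

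If $u>-\infty$, then $F\doteq\P_{t,k}(Z_1\ge(1-u)\xi)$. Lemma \ref{lem:comp}, with $x=0$ and $c=(q-1)c_p$, gives $F'\gtrsim\P_{t,k'}(Z_1\ge(1-u)\xi)$. Thus $0<I_b(1-u')\le I_b(1-u)$, which implies $u'\ge u$. This inequality is trivial if $u=-\infty$.

Applying the same argument to $k'\le k''$ gives $u'\le u''$. Therefore
\[
\Delta'=\max\{\ell',u'\}\le\max\{\ell,u''\}\le\max\{\Delta,\Delta''\}.\qedhere
\]
\end{proof}

\end{document}
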